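\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Conditionally Optimal Hardness of Locating Stationary Points of Third-Order Tensor-Train Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a polynomial-time algorithm can locate some stationary point of the approximation problem for a rational $n_1\times n_2\times n_3$ tensor at a fixed tensor-train rank. Trivially, a coordinate vector has correlation at least $n_\mu^{-1/2}$ with the mode-$\mu$ subspace of a stationary point, and the input tensor has correlation at least $(n_1n_3)^{-1/2}$ with the point itself. It is proved that, in the worst case, the exponent $1/2$ cannot be improved in either bound, unless the uniquely solvable instances of every problem in CLS can be solved in polynomial time. These include P-matrix linear complementarity problems and simple stochastic games. Moreover, reaching a small enough exponent in the second bound is CLS-hard for every rank, and PLS-hard if one of the two ranks is odd. The hard tensors have $n_2=n_1n_3$ and entries of polynomial bit length.
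\end{abstract}

\section{Introduction}
This paper concerns the \emph{low-rank tensor approximation problem (LRTAP)}
\begin{equation}\label{eq:lrtap}
\min_{X\in\R_{\le(r_1,r_2)}^{n_1\times n_2\times n_3}}\ \underbrace{\tfrac12\lVert X-A\rVert^2}_{=:f(X)},
\end{equation}
where $A\neq0$ has rational entries and the norm is the Frobenius norm. The feasible set consists of all contractions $X_1\cdot X_2\cdot X_3$ with $X_1\in\R^{n_1\times r_1}$, $X_2\in\R^{r_1\times n_2\times r_2}$, and $X_3\in\R^{r_2\times n_3}$, i.e., of the tensors of tensor-train (TT) rank at most $(r_1,r_2)$ \cite{oseledets}. The positive integers $r_1$ and $r_2$ are fixed throughout. Tensor completion reduces to \eqref{eq:lrtap} when all entries are sampled.

A feasible $X$ is \emph{stationary} if $\langle X-A,G\rangle\ge0$ for every $G$ in the tangent cone at $X$. On the smooth manifold of tensors of rank exactly $(r_1,r_2)$ \cite{holtz}, this means that the Riemannian gradient vanishes. For $(r_1,r_2)=(1,1)$, the stationary points are given by the singular vector triples of $A$ with nonzero singular value.

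Since a global minimizer is NP-hard to compute \cite{hillar}, methods for low-rank optimization aim at stationary points \cite{levin,gao}. Vermeylen, Olikier, Absil, and Van Barel \cite{source} showed that even a poor one can be useful. They estimate the TT-rank of $A$ by contracting the gradient at an \emph{arbitrary} stationary point of lower rank with the outer factors of that point; see also \cite{higher}. This raises the question of whether an arbitrary stationary point, or one of its factors, can be located efficiently. For matrices, the singular value decomposition does so. For tensors, descent methods produce a small gradient, but this does not bound the distance to a stationary point.

In this work, it is shown that essentially no information on the location can be computed in the worst case. The algorithm may choose the stationary point, which may be a saddle point. It may also choose the mode, and return polynomially many guesses. Still, it cannot beat the correlation of trivial guesses by any power of the dimension, unless the uniquely solvable instances of all problems in the class CLS are tractable. A weaker, inverse polynomial bound is obtained under the sole assumption that CLS, or PLS if a rank is odd, is intractable.

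The closest earlier results concern small gradients. Finding a Karush--Kuhn--Tucker (KKT) point on a box is CLS-complete for functions given by circuits \cite{fghs1}, for quintic polynomials \cite{babichenko}, and for quadratic polynomials \cite{fghs2}. Finding an approximate stationary point of a bounded smooth function given by a Turing machine is PLS-complete \cite{hollender}. For polynomials on $\R^n$, which need not have critical points, hardness is proved in \cite{ahmadi}. These results do not cover \eqref{eq:lrtap}, where the topology forces many saddle points that must all be made hard to find, and they do not bound correlations. Closeness to an exact solution is called strong approximation in \cite{etessami}, and its complexity for stationary points is listed as an open question in \cite{kontogiannis}.

Several known ideas are used. Circuits are simulated by penalties with decreasing weights as in \cite{babichenko,fghs2}, the degree is reduced by second-order perturbation theory as in \cite{kempe}, and solutions are recovered from partial information by list decoding as in \cite{kumar,sivakumar}.

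The remaining sections are arranged as follows. Section~\ref{sec:prelim} collects conventions and cited results, and Section~\ref{sec:main} states the main theorems. A hard search problem is then encoded in a quartic polynomial in Section~\ref{sec:quartic}, in a polynomial on the Grassmann manifold in Section~\ref{sec:grassmann}, and in a tensor in Section~\ref{sec:tensor}. Finally, the theorems are proved in Section~\ref{sec:hardness}.

\section{Preliminaries}\label{sec:prelim}
For $\mu\in\{1,2,3\}$, let $\Pi_\mu(X)$ be the orthogonal projector onto the span in $\R^{n_\mu}$ of the mode-$\mu$ fibers of $X$. A tensor is \emph{$\eps$-stationary} if it has rank $(r_1,r_2)$ and the Riemannian gradient of $f$ there has norm at most $\eps$. An \emph{$\eta$-eigenvector} of a symmetric matrix $M$ is a unit vector $z$ with $\lVert Mz-\lambda z\rVert\le\eta$ for some $\lambda\in\R$.

Running times refer to the Turing model. A number is \emph{moderate} if its magnitude is at most $2^{\mathrm{poly}}$, where poly is a polynomial in the input length. In Sections~\ref{sec:quartic} to~\ref{sec:tensor}, parameters are chosen one after the other. The constants in $O(\cdot)$ are moderate and may depend on earlier choices, but not on the parameter being chosen. A ``small enough'' parameter can therefore be taken to be a power of two of polynomial bit length.

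Let $\cD\subset\R^2$ be the unit circle or the point $\{0\}$. A point $(e,x)\in\cD\times[-1,1]^d$ is an \emph{$\eps$-KKT point} of $h$ if the derivative of $h$ along $\cD$ has magnitude at most $\eps$, $\partial_{x_a}h\le\eps$ whenever $x_a>-1$, and $\partial_{x_a}h\ge-\eps$ whenever $x_a<1$.

The classes PLS \cite{jpy} and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{dp,fghs1} consist of total search problems whose solutions can be checked in polynomial time. They enter through two complete problems.
\begin{itemize}
\item \textsc{QP}. Given a symmetric integer matrix $Q$ and an integer vector $c$, find $v\in\{-1,0,1\}^d$ such that some $x\in[-1,1]^d$ satisfies
\begin{equation}\label{eq:qp}
\begin{aligned}
x_a=v_a,\quad v_a(Qx+c)_a&\le0&&\text{if }v_a\ne0,\\
(Qx+c)_a&=0&&\text{if }v_a=0.
\end{aligned}
\end{equation}
By linear programming, this is equivalent to finding a KKT point of $\frac12x^\top Qx+c^\top x$ on the box, which is CLS-complete \cite{fghs2}. As for any rational linear system, if \eqref{eq:qp} can be satisfied up to a small enough error $2^{-\mathrm{poly}}$, then it can be satisfied exactly.
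\item \textsc{Iter}. A Boolean circuit computes a map $C$ from $\{1,\dots,Z\}$ to itself. A node $v$ is \emph{active} if $C(v)>v$, and $1$ is active. Find an active $v$ such that $C(v)$ is not active. This is PLS-complete \cite{morioka}; see also \cite{hollender}.
\end{itemize}
We take $\cD=\{0\}$ for \textsc{QP} and the circle for \textsc{Iter}.

The following facts are used in Section~\ref{sec:hardness}.
\begin{itemize}
\item[(F1)] For each $j$, there is a code $\{0,1\}^j\to\{\pm1\}^k$, with $k=\mathrm{poly}(j)$ a power of two, that can be encoded in polynomial time. The messages whose codewords agree with a given word in a fraction at least $\frac12+\frac1j$ of the positions can be listed in polynomial time \cite{stv}.
\item[(F2)] Let $\F$ be a finite field of characteristic two, and let $\cL_t\subseteq\F$ with $|\cL_t|\le|\F|/(4k)$ for each $t\in\F$. The polynomials $\Phi$ of degree less than $k$ with $\Phi(t)\in\cL_t$ for all $t$ can be listed in time $\mathrm{poly}(|\F|)$ \cite{gs}.
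\item[(F3)] If $Y$ is a polynomial of degree $m$ in independent uniform signs, then $\mathbb{E}Y^{2p}\le(2p-1)^{pm}(\mathbb{E}Y^2)^p$ for all integers $p\ge1$ \cite[Theorem 9.21]{odonnell}.
\end{itemize}

\section{Correlation With a Stationary Point}\label{sec:main}
A \emph{guess} is a nonzero rational vector $a\in\R^{n_\mu}$ together with its mode $\mu$, or a nonzero rational tensor $a\in\R^{n_1\times n_2\times n_3}$. It is a \emph{$\gamma$-guess} if, for some stationary point $X\ne0$ of \eqref{eq:lrtap},
\begin{equation}\label{eq:guess}
\frac{\lVert\Pi_\mu(X)a\rVert}{\lVert a\rVert}\ge n_\mu^{-\gamma}
\quad\text{or}\quad
\frac{|\langle a,X\rangle|}{\lVert a\rVert\lVert X\rVert}\ge(n_1n_3)^{-\gamma},
\end{equation}
respectively. The exponent $1/2$ requires no computation.

\begin{proposition}\label{prop:trivial}
The tensor $A$ is a $\frac12$-guess, and in each mode some coordinate vector is a $\frac12$-guess.
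\end{proposition}
\begin{proof}
A global minimizer $X$ is stationary. Since the feasible set is a cone, $\langle A,X\rangle=\lVert X\rVert^2$ and $\lVert A-X\rVert^2=\lVert A\rVert^2-\lVert X\rVert^2$. Keeping only the largest mode-$2$ fiber of $A$ gives a feasible tensor, so $\lVert X\rVert^2\ge\lVert A\rVert^2/(n_1n_3)$. The second claim follows from $\tr\Pi_\mu(X)\ge1$.
\end{proof}

The main result is that this exponent is conditionally optimal.

\begin{theorem}\label{thm:sharp}
Fix $(r_1,r_2)$ and $0\le\gamma<\frac12$. Suppose that a polynomial-time algorithm returns, for every $A$, a list of guesses that contains a $\gamma$-guess. Then, for every problem in CLS, the instances with exactly one solution can be solved in polynomial time.

If the algorithm is randomized and succeeds with inverse polynomial probability, then the conclusion holds in randomized polynomial time.
\end{theorem}

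The conclusion would give polynomial-time algorithms for linear complementarity problems with a P-matrix and for the values of simple stochastic games. Both problems lie in CLS \cite{dp} and have unique solutions, and such algorithms have been sought for decades. Uniqueness can be dropped at the price of a smaller exponent.

\begin{theorem}\label{thm:pls}
For every $(r_1,r_2)$, there is $\gamma>0$ such that computing a list of tensors that contains a $\gamma$-guess is CLS-hard. If $r_1$ or $r_2$ is odd, then it is PLS-hard.
\end{theorem}

Both proofs remain valid if $X$ in \eqref{eq:guess} is only required to be $\eps$-stationary, where $\eps$ is given in binary with the input.

\section{Quartic Polynomials}\label{sec:quartic}
In this section, the input consists of an instance of \textsc{QP} or \textsc{Iter}, a Boolean circuit $\chi$ that assigns a label $\chi(v)\in\{\pm1\}^K$ to each solution $v$, and an accuracy $\zeta>0$. Lemma~\ref{lem:quartic} gives a quartic polynomial whose approximate critical points all display the label of a solution. It relies on the following auxiliary lemma. Its \textsc{Iter} case is a cylindrical counterpart of the periodic construction in \cite{hollender}, combined with a $C^1$ version of the effective Weierstrass theorem of \cite{hoover}.

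\begin{lemma}\label{lem:circuit}
One can compute in polynomial time $\eps>0$ and a circuit with gates $+$, $\times$, and rational constants, whose gate values are moderate on $\cD\times[-1,1]^{d_0}$, with the following property. It computes a function $h$ and an $\R^K$-valued map $\varphi$ such that, at every $\eps$-KKT point of $h$, $\lVert\varphi-\chi(v)\rVert\le\zeta$ for some solution $v$.
\end{lemma}
\begin{proof}
We first allow the extra gate $\rho(s):=\max(s,0)^2$. The function
\[
\sg(s):=4\rho(s+\tfrac12)-8\rho(s)+4\rho(s-\tfrac12)-1
\]
is odd and nondecreasing, and it equals $\sign s$ for $|s|\ge\frac12$. Boolean gates are replaced by their multilinear extensions, which preserve $[-1,1]$.

\emph{The case of QP.} Let $h(x):=\frac12x^\top(Q+\xi I)x+c^\top x$ for a small enough rational $\xi>0$. All principal submatrices of $Q+\xi I$ are invertible, because $-\xi$ is not an algebraic integer. Let $x$ be an $\eps$-KKT point. It lies within $O(\eps)$ of the unique point $x^\circ$ with $x^\circ_a=x_a$ if $|x_a|=1$, and $\partial_ah(x^\circ)=0$ otherwise. The denominators of $x^\circ$ are bounded by a moderate number $\Theta$ that does not depend on $\eps$. Hence each $1-|x_a|$ is either $O(\eps)$ or at least $1/(2\Theta)$. Put $v_a:=\sign x_a$ in the first case and $v_a:=0$ in the second. Then \eqref{eq:qp} holds up to $\xi+O(\eps)$, so $v$ is a solution. Rescaled copies of $\sg$ compute $v$ exactly from $x$, and $\varphi:=\chi(v)$.

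\emph{The case of Iter.} Let $\psi(w):=\rho(1-4w^2)$ and $\Theta:=2Z+3$. For $1\le v\le Z+1$, define on $[0,Z+1]$
\[
f_v(w):=-w+\Theta\Big(1-\sum_{u\ge v,\ u\text{ active}}\psi(w-u)\Big).
\]
For active $c$, let $f_c^-$ be equal to $-w$ for $w\le c$ and to $f_c$ for $w\ge c$. All these functions have Lipschitz derivatives. A sequence $g_0,\dots,g_T$ is formed as follows. It starts with
\[
w,\quad(1+\Theta)w,\quad f_1^-,\quad f_1.
\]
For $v=1,\dots,Z$, it continues with $f_c^-,f_c,f_{v+1}$ if both $v$ and $c:=C(v)$ are active, and with three copies of $f_{v+1}$ otherwise. It ends with $w+1$. A step $f_v\to f_{v+1}$ for which $v$ is a solution is called exceptional.

For every other step, $g_{t+1}(w)\le g_t(w)$ at each $\frac12$-KKT point $w\in[0,Z+1]$ of each convex combination of $g_t$ and $g_{t+1}$. Indeed, in the first step the only such point is $0$, where both functions vanish. In a step $f_c^-\to f_c$, both slopes are at most $-1$ on $[0,c]$, and the functions agree for $w\ge c$. In the remaining steps, $g_{t+1}\le g_t$ everywhere.

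Let $S(\theta):=\frac12(1+\sg(3\theta-\frac32))$, and for $\theta\in[t,t+1]$ put
\[
h(\theta,w):=g_t(w)+S(\theta-t)\big(g_{t+1}(w)-g_t(w)\big)-\theta/T.
\]
Since $g_T=g_0+1$, this is a function with Lipschitz gradient on $(\R/T\mathbb{Z})\times[0,Z+1]$. Consider an $\eps$-KKT point with $\eps<1/T$. There, $\partial_\theta h\le-1/T$ unless step $t$ is exceptional and $\theta-t\in[\frac13,\frac23]$, so the latter must hold. On the exceptional step of $v$, let $\varphi$ be $\chi(v)$ times a bump function that equals $1$ on the middle third. Let $\varphi:=0$ elsewhere.

Identify $\R/T\mathbb{Z}$ with $\cD$, rescale $w$ to $[-1,1]$, and extend off the circle with a radial cutoff. Then $h$ and the entries of $\varphi$ are functions $\phi$ of three variables. They can be evaluated to any precision in polynomial time, and their gradients have moderate Lipschitz constants. It suffices to approximate each such $\phi$ in the $C^1$ norm by a circuit.

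Let $B$ be the centered quadratic B-spline. It is supported on $[-\frac32,\frac32]$ and is a combination of four shifts of $\rho$. The operator
\begin{equation}\label{eq:spline}
\phi\mapsto\sum_{z\in\mathbb{Z}^3}\phi(\eta z)\prod_{i=1}^3B(x_i/\eta-z_i)
\end{equation}
is local and reproduces affine functions. Its $C^1$ error is therefore $O(\eta)$, also when the coefficients are rounded to precision $\eta^2$. Split the sum according to $z$ modulo $4$. Each part has at most one nonzero term at any point. It equals the coefficient of that term times three factors $b(s)$, where $s$ is a shift of $x_i/\eta$ and $b(s):=\sum_{j\in\mathbb{Z}}B(s-4j-2)$.

The function $b$ is symmetric about every multiple of $4$ and vanishes within $\frac12$ of it. Thus, for a power of two $c\ge4$, the map $s\mapsto(s-c)\sg(s-c)$ sends $[0,2c]$ into $[0,c]$ and preserves $b$. Polynomially many such folds lead to $[0,4]$, where $b(s)=B(s-2)$. If $b(s)\ne0$, then all values of $\sg$ that occur are $\pm1$, and they determine $j$. A Boolean circuit computes the rounded coefficient from these values. If some factor $b(s)$ vanishes, then the output of that circuit is bounded and irrelevant. Hence the rounded spline is computed exactly.

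\emph{Removal of $\rho$.} By homogeneity, it suffices to approximate $\rho$ on $[-1,1]$. Let $c_j$ be the $j$th iterate of $s\mapsto s(3-s^2)/2$. It is odd, and it is increasing and concave on $[0,1]$. Moreover, $c_j(\xi)\ge1-\xi$ once $j$ exceeds a fixed multiple of $\log(1/\xi)$. Concavity gives $sc_j'(s)\le1$ on $[0,1]$, and $sc_j'(s)\le2\xi$ on $[2\xi,1]$. Therefore, $s^2(1+c_j(s))/2$ is within $O(\xi)$ of $\rho$ in $C^1$. Each gate has a Lipschitz derivative and amplifies errors by a moderate factor, so a small enough $\xi$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:quartic}
One can compute in polynomial time a polynomial $g(e,y)$ of degree at most $4$ on $\R^2\times\R^d$, a linear map $\Lambda:\R^d\to\R^K$, and $\eps>0$ such that:
\begin{itemize}
\item[(i)] if the gradient of $g$ on $\cD\times\R^d$ has norm at most $\eps$ at $(e,y)$, then $\lVert\Lambda y-\chi(v)\rVert\le3\zeta$ for some solution $v$;
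\item[(ii)] for $\lVert e\rVert\le1$, all $y$, and all weights $\lambda_a\in[1,2d+r_1]$,
\[
\textstyle\sum_a\lambda_ay_a\,\partial_{y_a}g(e,y)\ge\lVert y\rVert^2-O(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Removal of the circuit.} Rescale the gate values $p_1,\dots,p_T$ of Lemma~\ref{lem:circuit} so that $|p_t|\le\frac12$ on the domain. Then $p_t=G_t(e,x,p_1,\dots,p_{t-1})$ with $\deg G_t\le2$, and $p_T$ can be taken to be a positive multiple of $h$. For $z\in[-1,1]^T$, let $u_t:=z_t-G_t(e,x,z_1,\dots,z_{t-1})$ and
\[
q(e,x,z):=\textstyle\sum_{t=1}^T\omega^tu_t^2+\omega^{T+1}z_T,
\]
where $\omega$ is small enough. Consider an $\omega^{T+2}$-KKT point of $q$. We have $\partial_{z_t}q=\omega^t(2u_t+O(\omega))$. If $z_s=p_s+O(\omega)$ for $s<t$, then $|G_t|\le\frac34$, so $z_t=\pm1$ would violate the KKT conditions. By induction, every $z_t$ is interior, $u_t=O(\omega)$, and $z_t=p_t+O(\omega)$.

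Now differentiate $q$ with respect to $(e,x)$ while keeping $u$, rather than $z$, fixed. Since $|\partial_{z_t}q|\le\omega^{T+2}$, the chain rule gives
\[
\omega^{T+1}\big(\nabla p_T+O(\omega)\big)=\nabla_{e,x}q+O(\omega^{T+2}).
\]
Thus $(e,x)$ is an $O(\omega)$-KKT point of $h$, and a fixed linear function of $z$ is within $2\zeta$ of the label of a solution.

\emph{Removal of the box.} Rename the coordinates of $(x,z)$ as $y_{a,0}$. Add variables $y_{a,1},\dots,y_{a,J}$, set $y_{a,J+1}:=0$, and define
\[
g:=q+2^J\sum_a\sum_{t=0}^Js_{a,t}^2,\qquad s_{a,t}:=y_{a,t}^2-y_{a,t+1}.
\]
We choose $\xi$ small enough, then $J$ large enough, and then $\eps$ small enough. A polynomially bounded $J$ will suffice.

The part of degree $4$ in $y$ of the sum in (ii) is at least $(2^{J+2}-O(J))\sum y_{a,t}^4$, because $d$ is linear in $J$. This proves (ii). With $\lambda_a=1$, it also shows that $y=O(1)$ under the hypothesis of (i).

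Assume this hypothesis, fix $a$, and omit it from the notation. The derivatives with respect to $y_1,\dots,y_J$ give
\begin{equation}\label{eq:chain}
s_{t-1}=2y_ts_t+O(\eps),
\end{equation}
and hence $y_{t-1}^2=y_t(1+2s_t)+O(\eps)$. Starting from $s_J\ge0$, backward induction yields $s_t\ge-O(\eps)$ for $t\ge0$, and $-O(\eps)\le y_t\le y_{t-1}^2+O(\eps)$ for $t\ge1$.

If $|y_0|\le1-\xi$, then \eqref{eq:chain} gives $|s_0|\le2^J(1-\xi)^{2^J}+O(\eps)$, so $2^{J+2}|s_0|\le\xi$. If $|y_0|\ge1+\xi$, then $s_0>\xi y_0^2/4$. Indeed, the inequalities $|y_t|\ge1+\xi$ and $s_t\le\xi y_t^2/4$ imply $y_{t+1}\ge|y_t|$. By \eqref{eq:chain}, they then also hold for $t+1$ if $t<J$. This would contradict $y_{J+1}=0$.

The remaining equations are
\begin{equation}\label{eq:force}
\partial_{y_{a,0}}q=-2^{J+2}y_{a,0}s_{a,0}+O(\eps).
\end{equation}
Suppose that the largest $|y_{a,0}|$ is at least $1+\xi$. The left-hand side of \eqref{eq:force} is $O(|y_{a,0}|^3)$, with a constant independent of $J$. The right-hand side has magnitude at least $2^J\xi|y_{a,0}|^3-1$, which is impossible. Hence $|y_{a,0}|<1+\xi$ for all $a$. Round the coordinates with $|y_{a,0}|>1-\xi$ to $\pm1$. By \eqref{eq:force} and the bounds on $s_{a,0}$, the result is an $O(\xi)$-KKT point of $q$. This proves (i).
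\end{proof}

\section{Grassmann Manifold}\label{sec:grassmann}
In this section, a copy of $g$ is placed at every component of the critical set of a flat function on the Grassmann manifold.

Let $L:=2d+r_1$, let $\beta\ge1$ be an integer, and put $n_1:=L\beta$. Let $\cG$ be the manifold of orthogonal projectors of rank $r_1$ on $\R^L\otimes\R^\beta$, with Riemannian gradient denoted by $\grad$. The $\beta\times\beta$ blocks of $P\in\cG$ are written $P_{ij}$. A function on $\cG$ is \emph{invariant} if it is unchanged under conjugation of $P$ by $I_L\otimes O$ for every orthogonal $O$.

\begin{lemma}\label{lem:grassmann}
If $\cD$ is the circle, assume that $\beta=2$ and that $r_1$ is odd. In time polynomial in $\beta$ and in the input length, one can compute $\eps>0$ and polynomials $F:\cG\to\R$ and $\sigma:\cG\to\R^K$, of degrees at most $5r_1$ and $r_1+1$, with the following property. If $\lVert\grad F(P)\rVert\le\eps$, then $P$ is within $\zeta$ of a block diagonal element of $\cG$, and $\lVert\sigma(P)-\chi(v)\rVert\le4\zeta$ for some solution $v$. If $\cD=\{0\}$, then $F$ and $\sigma$ are invariant.
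\end{lemma}
\begin{proof}
\emph{A flat function.} A \emph{type} is a vector $\nu\in\{0,\dots,\beta\}^L$ with $\sum_i\nu_i=r_1$. Let $\pi_\nu(P)$ be the sum of the principal minors of $P$ of order $r_1$ that use $\nu_i$ indices of block $i$ for each $i$. If $P=UU^\top$ with $U^\top U=I$, then the Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\textstyle\sum_\nu\pi_\nu(P)\,t_1^{\nu_1}\cdots t_L^{\nu_L}=\det\big(U^\top(\diag(t)\otimes I)U\big).
\end{equation}
Thus the $\pi_\nu$ are invariant and sum to $1$, and they are nonnegative. Put $[\nu]:=\sum_ii\nu_i$ and $s_t:=\sum_{[\nu]>t}\pi_\nu$, and define
\[
F_0:=\sum_{t=0}^{r_1L}\int_0^{s_t}s^2(1-s)^2\,\mathrm{d}s.
\]
Let $E:=\diag(1,\dots,L)\otimes I$. A dot denotes the derivative at $\tau=0$ when the range of $P$ is multiplied by $\exp(\tau E)$, so that
\[
\dot P=EP+PE-2PEP.
\]
This flow multiplies $\pi_\nu$ by $\exp(2\tau[\nu])$, up to a common normalization. Hence
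\[
\dot s_t=2\sum_{[\nu]>t\ge[\nu']}([\nu]-[\nu'])\,\pi_\nu\pi_{\nu'},
\]
which lies between $2s_t(1-s_t)$ and $2r_1Ls_t(1-s_t)$. By \eqref{eq:cb}, $\sum_ts_t=\tr(EP)$, and therefore
\[
\textstyle\sum_t\dot s_t=\tr(E\dot P)=\sum_{i,j}(i-j)^2\lVert P_{ij}\rVert^2.
\]

Let $P^\circ$ be a block diagonal element of $\cG$ nearest to $P$, and let $\Delta:=\lVert P-P^\circ\rVert$. An element of $\cG$ nearest to the block diagonal part of $P$ can be chosen block diagonal, so $\Delta^2\le4\sum_t\dot s_t$. Since $\dot F_0\ge2\sum_ts_t^3(1-s_t)^3$, it follows that
\begin{equation}\label{eq:lower}
\dot F_0\ge0,\qquad\Delta^6=O(\dot F_0).
\end{equation}
From now on, $\nu$ is the type given by $\nu_i=\rank P^\circ_{ii}$. For $\nu'\ne\nu$, the nonnegative function $\pi_{\nu'}$ vanishes at $P^\circ$. Hence $\pi_{\nu'}=O(\Delta^2)$ and $\grad\pi_{\nu'}=O(\Delta)$ at $P$, and the same holds for $1-\pi_\nu$. In particular,
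\begin{equation}\label{eq:upper}
\grad F_0=O(\Delta^5).
\end{equation}

\emph{The perturbation.} For every type $\nu'$, choose a block $i$ with $\nu'_i>0$. In the circle case, choose it with $\nu'_i=1$, which is possible because $r_1$ is odd and $\beta=2$. At least $2d$ blocks $j$ have $\nu'_j=0$. Thus $d$ of them, say $j_1,\dots,j_d$, lie on the same side of $i$. Define
\[
y_{\nu'}(P):=(\tr P_{j_ai})_{a=1}^d,\qquad\varsigma_{\nu'}:=\sign(j_1-i).
\]
In the circle case, let
\[
e_{\nu'}(P):=\big(P_{ii}(1,1)-P_{ii}(2,2),\,2P_{ii}(1,2)\big),
\]
and otherwise let $e_{\nu'}:=0$. Then $\lVert e_{\nu'}\rVert\le1$ and $e_\nu(P^\circ)\in\cD$. For a large enough $\kappa$ and $\delta:=\kappa^{-2}$, put
\begin{align*}
G_{\nu'}&:=\kappa\delta^6g(e_{\nu'},y_{\nu'}/\delta),&
F&:=F_0+\textstyle\sum_{\nu'}\varsigma_{\nu'}\pi_{\nu'}G_{\nu'},\\
\eps&:=\delta^6,&
\sigma&:=\delta^{-1}\textstyle\sum_{\nu'}\pi_{\nu'}\Lambda y_{\nu'}.
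\end{align*}
The degrees are as claimed, and so is the invariance, because every $y_{\nu'}$ is invariant.

\emph{Localization.} Assume $\lVert\grad F(P)\rVert\le\delta^6$, and let $D:=\Delta+\delta$. Every $y_{\nu'}$ is $O(\Delta)$, so $G_{\nu'}=O(\kappa\delta^2D^4)$ and $\grad G_{\nu'}=O(\kappa\delta^2D^3)$. Consequently,
\begin{equation}\label{eq:split}
\grad F=\grad F_0+\varsigma_\nu\grad G_\nu+O(\kappa\delta^2D^5).
\end{equation}
Let $i$ and $j=j_a$ be blocks chosen for $\nu$. Then $P_{jl}=O(\Delta)$ for all $l$, and $P_{li}=O(\Delta)$ for $l\ne i$. Using $P^2=P$, we obtain
\begin{align*}
\dot P_{ji}&=(j-i)P_{ji}-2\textstyle\sum_l(l-i)P_{jl}P_{li}\\
&=(j-i)P_{ji}+O(\Delta^2).
\end{align*}
Moreover, $\dot e_\nu=O(\Delta)$ because $\dot P$ vanishes at $P^\circ$. With $\hat y:=y_\nu/\delta$, this gives
\[
\varsigma_\nu\dot G_\nu=\kappa\delta^6\textstyle\sum_a|j_a-i|\,\hat y_a\partial_{y_a}g(e_\nu,\hat y)+O(\kappa\delta^2D^5).
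\]
The sum is at least $-O(1)$ by Lemma~\ref{lem:quartic}(ii). Since $\dot F=O(\delta^6)$, \eqref{eq:lower} and \eqref{eq:split} imply $D^6=O(\kappa\delta^6+\kappa\delta^2D^5)$. The last term is at most $D^6/\kappa$ and can be absorbed. Thus
\[
D=O(\kappa^{1/6}\delta),\qquad y_{\nu'}/\delta=O(\kappa^{1/6})\quad\text{for all }\nu'.
\]

\emph{The gradient of $g$.} By \eqref{eq:upper} and \eqref{eq:split}, $\grad G_\nu=O(\kappa^{5/6}\delta^5)$. After division by $\kappa\delta^5$, the dependence on $e_\nu$ contributes $O(\delta\kappa^{2/3})$, so
\[
\textstyle\sum_a\partial_{y_a}g(e_\nu,\hat y)\,\grad(\tr P_{j_ai})=O(\kappa^{-1/6}).
\]
At $P^\circ$, the gradient of $\tr P_{j_ai}$ has the block $\frac12P^\circ_{ii}$ in positions $(j_a,i)$ and $(i,j_a)$, and zeros elsewhere. These gradients are orthogonal, have squared norms at least $\frac12$, and change by $O(\Delta)$ between $P^\circ$ and $P$. Hence $\nabla_yg(e_\nu,\hat y)=O(\kappa^{-1/6})$.

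In the circle case, conjugate $P$ by $I_L\otimes O$, where $O$ is a plane rotation. This fixes $F_0$, all $\pi_{\nu'}$, and all $y_{\nu'}$, and it rotates each $e_{\nu'}$ by twice the angle. If $\partial_\theta$ denotes the angular derivative in $e$, then
\[
\kappa\delta^6\textstyle\sum_{\nu'}\varsigma_{\nu'}\pi_{\nu'}\,\partial_\theta g(e_{\nu'},y_{\nu'}/\delta)=O(\delta^6).
\]
The terms of the sum with $\nu'\ne\nu$ are $O(\Delta^2\kappa^{2/3})$, so $\partial_\theta g(e_\nu,\hat y)=O(1/\kappa)$. Replacing $e_\nu(P)$ by $e_\nu(P^\circ)\in\cD$ changes the derivatives of $g$ by $O(\Delta\kappa^{2/3})=O(1/\kappa)$.

In both cases, Lemma~\ref{lem:quartic}(i) applies to $\hat y$ when $\kappa$ is large enough. Finally, $\Delta\le\zeta$ and $\sigma(P)=\Lambda\hat y+O(\Delta^2\kappa^{1/6})$.
\end{proof}

\section{Tensor Construction}\label{sec:tensor}
Proposition~\ref{prop:embed} states that the subspaces of every stationary point can be aligned with an orthonormal basis determined by the label of a solution. Two auxiliary lemmas are needed. Below, a \emph{matrix polynomial} is a polynomial map from $\cG$ to the symmetric matrices, with rational coefficients. In $\grad(z^\top Mz)$, the vector $z$ is held fixed. Coordinate vectors are written $\mathbf{e}_l$.

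\begin{lemma}\label{lem:degree}
Fix $p\ge1$. Given $\eta>0$ and a matrix polynomial $M$ of size $N$ and degree at most $2p$, one can compute in polynomial time $\eta'>0$ and a matrix polynomial $M'$ of size $(r_2+1)n_1^{4p}N$ and degree at most $p$, with the following property. For every $P\in\cG$ and every $\eta'$-eigenvector $z'$ of $M'(P)$, there are an $\eta$-eigenvector $z$ of $M(P)$, an index $l$, and $b\in\{1,-r_2\}$ such that $\lVert z'-\mathbf{e}_l\otimes z\rVert\le\eta$ and, at $P$,
\[
\lVert\grad(z'^\top M'z')-b\grad(z^\top Mz)\rVert\le\eta.
\]
\end{lemma}
\begin{proof}
Let $u_i$ be the $n_1^{2p}$ entries of $P^{\otimes p}$, so that $\sum_iu_i^2=r_1^p$ on $\cG$. Since $\tr P=r_1$, we can write $M=\sum_{i,j}u_iu_jS_{ij}$ on $\cG$ with constant symmetric $S_{ij}$. Enumerate the $k:=n_1^{4p}$ matrices $\alpha u_jI+u_iS_{ij}/(2\alpha)$ as $Q_0,\dots,Q_{k-1}$. On $\cG$,
\[
\tilde M:=\textstyle\sum_aQ_a^2=\alpha^2n_1^{2p}r_1^pI+M+O(\alpha^{-2})
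\]
in the $C^1$ norm. For a large enough $\alpha$, it therefore suffices to prove the claim for $\tilde M$ and $\eta/2$.

Call $l\in\{1,\dots,k\}$ low and $l\in\{k+1,\dots,(r_2+1)k\}$ high. If one of $l,l'$ is low and the other is high, put
\[
V_{ll'}:=\sqrt{|l-l'|}\;Q_{(l+l')\bmod k},
\]
and put $V_{ll'}:=0$ otherwise. Every $Q_a$ occurs once in a high block row of $V$, and $r_2$ times in a low one. Hence
\begin{equation}\label{eq:second}
\sum_{l'\ne l}\frac{V_{ll'}V_{l'l}}{l-l'}=b\tilde M,
\end{equation}
with $b=1$ for high $l$ and $b=-r_2$ for low $l$. For a small enough $t$, let $\eta':=t$ and
\[
M':=t^{-2}\diag(1,\dots,(r_2+1)k)\otimes I_N+t^{-1}V.
\]
The square roots are rounded to precision $t$, which changes \eqref{eq:second} by $O(t)$ in $C^1$.

If $z'$ is a $t$-eigenvector of $M'(P)$, then there is $\lambda$ such that its blocks satisfy
\begin{equation}\label{eq:rows}
(j-\lambda)z'_j+t\textstyle\sum_{j'}V_{jj'}z'_{j'}=O(t^3)\quad\text{for all }j.
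\end{equation}
It follows that $\lambda=l+O(t)$ for some $l$, that $z'_{l'}=O(t)$ for $l'\ne l$, and that $z'_l=(1+O(t^2))z$ for a unit vector $z$. Row $l'$ of \eqref{eq:rows} now gives
\[
z'_{l'}=tV_{l'l}z/(l-l')+O(t^2).
\]
Substituting this into row $l$ and using \eqref{eq:second} shows that $z$ is an $O(t)$-eigenvector of $\tilde M(P)$. Finally, for the derivative $\partial$ along a unit tangent vector,
\begin{align*}
z'^\top(\partial M')z'&=2\sum_{l'\ne l}\frac{z^\top(\partial V_{ll'})V_{l'l}z}{l-l'}+O(t)\\
&=b\,z^\top(\partial\tilde M)z+O(t).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:tensor}
Given $\eta>0$ and a matrix polynomial $M$ of size $N$ and degree at most $5r_1$, one can compute in polynomial time $\eps>0$ and a rational tensor $A$ with $n_3=L_3N$ and $n_2=n_1n_3$. Here $L_3\le n_1^C$, and $C$ depends only on $(r_1,r_2)$. All stationary points of \eqref{eq:lrtap} have rank $(r_1,r_2)$.

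Moreover, let $X$ be $\eps$-stationary and $P:=\Pi_1(X)$. Then there are $\eta$-eigenvectors $z_1,\dots,z_{r_2}$ of $M(P)$, indices $l_s$, and integers $b_s$ with $|b_s|\le C$ and $\sum_sb_s\ne0$, such that
\begin{gather}
\big\lVert\textstyle\sum_sb_s\grad(z_s^\top Mz_s)(P)\big\rVert\le\eta,\label{eq:equil}\\
\big\lVert\Pi_3(X)-\textstyle\sum_s\mathbf{e}_{l_s}\mathbf{e}_{l_s}^\top\otimes z_sz_s^\top\big\rVert\le\eta,\label{eq:pi3}\\
\lVert\Pi_2(X)-P\otimes\Pi_3(X)\rVert\le\eta.\label{eq:pi2}
\end{gather}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:degree} $\lceil\log_2(5r_1)\rceil$ times. The first accuracy is a small multiple of $\eta$, and each later one is at most the previous $\eta$ and $\eta'$. The result $H(P)$ has degree at most one, and it can be made linear using $\tr P=r_1$. Let $\mathbf{H}$ be a symmetric matrix on $\R^{n_1}\otimes\R^{n_3}$ with $\langle\mathbf{H},P\otimes R\rangle=\langle H(P),R\rangle$ for symmetric $P$ and $R$. For a small enough $\tau$, let the fiber $A(i,:,j)$ be column $(i,j)$ of $I+\tau\mathbf{H}$.

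Write a feasible $X$ as $U\cdot X_2\cdot V^\top$, where $U$ and $V$ have $r_1$ and $r_2$ orthonormal columns. Put $P:=UU^\top$, $R:=VV^\top$, and $X_2^*:=U^\top\cdot A\cdot V$. Varying $X_2$ preserves feasibility, so $X_2=X_2^*$ at a stationary point. The mode-$2$ unfolding of $X_2^*$ is
\begin{equation}\label{eq:core}
(I+\tau\mathbf{H})(U\otimes V).
\end{equation}
It has full column rank, and hence a stationary point has rank $(r_1,r_2)$.

Now let $X$ be $\eps$-stationary. Then $\lVert X_2-X_2^*\rVert\le\eps$, and \eqref{eq:core} gives \eqref{eq:pi2}. If $U^\top\dot U=0$, then $\dot U\cdot X_2\cdot V^\top$ is tangent at $X$ and orthogonal to $X$. Thus $\langle A,\dot U\cdot X_2^*\cdot V^\top\rangle=O(\eps)\lVert\dot U\rVert$, and similarly for $V$. These inner products are half the derivatives of
\[
\lVert X_2^*\rVert^2=r_1r_2+2\tau\langle H(P),R\rangle+\tau^2\langle\mathbf{H}^2,P\otimes R\rangle.
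\]
With $\eps:=\tau^2$, both Riemannian gradients of $\langle H(P),R\rangle$ are therefore $O(\tau)$.

The gradient in $R$ gives $(I-R)H(P)R=O(\tau)$. Let $z'_1,\dots,z'_{r_2}$ be orthonormal eigenvectors of the compression of $H(P)$ to the range of $R$. They are $O(\tau)$-eigenvectors of $H(P)$, and $R=\sum_sz'_sz_s'^\top$. The gradient in $P$ gives $\sum_s\grad(z_s'^\top Hz'_s)=O(\tau)$. Following each $z'_s$ back through Lemma~\ref{lem:degree} yields \eqref{eq:equil} and \eqref{eq:pi3}, where $b_s$ is a product of a bounded number of factors $1$ and $-r_2$. Modulo $r_2+1$, every $b_s$ equals $1$, so $\sum_sb_s\equiv r_2\not\equiv0$.
\end{proof}

The bases are now defined. Let $k\ge2$ be a power of two, let $h_1,\dots,h_k\in\{\pm1\}^k$ be the columns of the Sylvester--Hadamard matrix, and let `$\circ$' denote the entrywise product. For $\sigma=(\sigma^1,\sigma^2,\dots)$ with $\sigma^s\in\{\pm1\}^k$, the vectors
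\[
k^{-m/2}(\sigma^1\circ h_{i_1})\otimes\dots\otimes(\sigma^m\circ h_{i_m})
\]
form an orthonormal basis $\cB_m(\sigma)$ of $\R^{k^m}$. They are the eigenvectors of
\[
W_m(\sigma):=\sum_{s=1}^mk^{s-1}\,I_{k^{s-1}}\otimes W(\sigma^s)\otimes I_{k^{m-s}},
\]
where $W(x):=k^{-1}\sum_ii\,(x\circ h_i)(x\circ h_i)^\top$. The eigenvalues $\sum_sk^{s-1}i_s$ are distinct integers. The point of this choice is that $W_m$ has size $k^m$, but is only quadratic and involves only $mk$ variables.

Fix integers $1\le m_1\le m_2=m_3$, and put $N_\mu:=k^{m_\mu}$ and $r:=\max(r_1,r_2)$. Suppose that $N_\mu$ divides $n_\mu$. A guess $a$ of mode $\mu$ is cut into consecutive pieces $a_l\in\R^{N_\mu}$. A tensor guess is cut along its mode-$3$ fibers into pieces of length $N_3=N_2$. It is assigned $\mu:=2$, because below $n_2=n_1n_3$. In both cases, let
\[
\Gamma(a):=\lVert a\rVert^{-2}\textstyle\sum_la_la_l^\top,
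\]
which is positive semidefinite and has trace $1$.

\begin{proposition}\label{prop:embed}
Let an instance of \textsc{QP}, or of \textsc{Iter} if $r_1$ is odd, be given, together with a circuit $\chi$ with values in $(\{\pm1\}^k)^{m_3}$. Let $\ell$ be a large enough bound on their total size. In time polynomial in $\ell$, one can compute $\eps>0$ and a tensor $A$ such that $N_\mu$ divides $n_\mu$ and
\begin{equation}\label{eq:dims}
n_1\le\ell^CN_1,\qquad n_2=n_1n_3\le n_1^CN_3,
\end{equation}
where $C$ depends only on $(r_1,r_2)$, and such that the following holds.

Let $a$ satisfy \eqref{eq:guess} with $\gamma\le\frac12$ for a stationary or $\eps$-stationary $X$. In the case of \textsc{Iter}, assume $\mu\ne1$. Then there are a solution $v$ and $w\in\cB_{m_\mu}(\chi(v))$ with
\begin{equation}\label{eq:heavy}
w^\top\Gamma(a)w\ge n_\mu^{-2\gamma}/(2r).
\end{equation}
\end{proposition}
\begin{proof}
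Apply Lemma~\ref{lem:grassmann} with $\zeta:=2^{-\ell}$, taking $\beta:=N_1$ for \textsc{QP} and $\beta:=2$ for \textsc{Iter}. The number $L$ of blocks is bounded by a power of $\ell$ that does not depend on the $m_\mu$. With $\bar P:=\sum_iP_{ii}$, define
\[
M:=\big(F+\tau\langle W_{m_1}(\sigma),\bar P\rangle\big)I_{N_3}+\tau W_{m_3}(\sigma),
\]
where the term with $\bar P$ is omitted for \textsc{Iter}. The degree of $M$ is at most $5r_1$. For a small enough $\tau$, apply Lemma~\ref{lem:tensor} with $\eta:=\tau\zeta$. This gives $A$, $\eps$, and \eqref{eq:dims}. Every stationary point has rank $(r_1,r_2)$ and is therefore $\eps$-stationary.

Call a quantity \emph{negligible} if it is at most $2^{-\ell}$ times a polynomial in $\ell$. Since $|\sum_sb_s|\ge1$, \eqref{eq:equil} gives $\grad F(P)=O(\tau)$. By Lemma~\ref{lem:grassmann}, $\sigma(P)-\chi(v)$ is negligible for some solution $v$. Each $z_s$ is a $\zeta$-eigenvector of $W_{m_3}(\sigma(P))$. The eigenvalues of $W_{m_3}(\chi(v))$ are distinct integers, so $\pm z_s$ is negligibly far from an element of $\cB_{m_3}(\chi(v))$. For $\mu=2,3$, it follows from \eqref{eq:pi3} and \eqref{eq:pi2} that
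\begin{equation}\label{eq:dominate}
\Pi_\mu(X)\preceq I\otimes\sum_{w\in\cB_{m_\mu}(\chi(v))}c_www^\top+\xi I,
\end{equation}
where $c_w\ge0$, $\sum_wc_w\le r$, and $\xi$ is negligible.

For \textsc{QP}, \eqref{eq:dominate} also holds for $\mu=1$. Indeed, conjugation of $P$ by $I_L\otimes O$ fixes $F$ and $\sigma$, and conjugates $\bar P$ by $O$. In these directions, \eqref{eq:equil} states that the commutator of $W_{m_1}(\sigma(P))$ and $\bar P$ is negligible. Hence the off-diagonal entries of $\bar P$ in the basis $\cB_{m_1}(\chi(v))$ are negligible. Its diagonal entries are nonnegative and sum to $r_1$. Finally, $P$ is negligibly far from a block diagonal projector $P^\circ$, and $P^\circ\preceq I\otimes\sum_iP^\circ_{ii}$.

For a vector guess, \eqref{eq:guess} and \eqref{eq:dominate} give
\[
n_\mu^{-2\gamma}\le r\max_ww^\top\Gamma(a)w+\xi.
\]
For a tensor guess, the same inequality follows from $|\langle a,X\rangle|\le\lVert a\cdot\Pi_3(X)\rVert\lVert X\rVert$ by applying \eqref{eq:dominate} to each mode-$3$ fiber. Since $n_\mu$ is polynomial in $\ell$, this proves \eqref{eq:heavy}.
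\end{proof}

\section{Hardness of Approximation}\label{sec:hardness}
It remains to recover a solution from \eqref{eq:heavy}. Instances of bounded size are solved by enumeration, so all sizes are assumed to be large.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix a problem in CLS, and consider an instance with a unique solution. Pad this solution to $u\in\{0,1\}^k$, where $k$ is a power of two that exceeds the size of the instance and is polynomial in it. The reduction to \textsc{QP} provides an instance of \textsc{QP} and a polynomial-time map that sends \emph{every} solution $v$ of it to $u$.

\emph{The labels.} The constants $m_1$, $m_3$, and $p$ are chosen below, in this order. Let $\F$ be the field with $k^{2pm_3}$ elements. Read the bits of $x\in\F$ as the coefficients of $m_3$ polynomials of degree less than $2p$ over the field with $k$ elements. Let $\sigma^s(x)\in\{\pm1\}^k$ record the first bit of each value of the $s$th polynomial. For uniform $x$, the vectors $\sigma^s(x)$ are independent, and each has $2p$-wise independent uniform entries.

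Let $\Phi_u(t):=\sum_{i=1}^ku_it^{i-1}$. For each $t\in\F$, let $\chi_t$ be the circuit that computes $u$ from $v$ and returns $\sigma(\Phi_u(t))$. For large $k$, the total size of $\chi_t$ and of the \textsc{QP} instance is at most $\ell:=k^{C_0}$, where $C_0$ does not depend on $m_1$, $m_3$, or $p$. Let $A_t$ be the tensor given by Proposition~\ref{prop:embed}.

Put $\vartheta:=\frac12-\gamma$. By \eqref{eq:dims}, we can choose $m_1$ and then $m_3$ such that $n_\mu\le N_\mu^{1+\vartheta}$ for all $\mu$. Then
\[
n_\mu^{-2\gamma}\ge N_\mu^{-(1+\vartheta)(1-2\vartheta)}\ge N_\mu^{\vartheta-1}.
\]
Run the assumed algorithm on each $A_t$. It returns at most $k^{C_1}$ guesses, where $C_1$ does not depend on $p$. Let $\cL_t$ be the set of all $x\in\F$ such that
\begin{equation}\label{eq:list}
w^\top\Gamma(a)w\ge N_\mu^{\vartheta-1}/(2r)
\end{equation}
for some returned guess $a$ and some $w\in\cB_{m_\mu}(\sigma(x))$. By increasing $\gamma$, we may assume that it is rational, and then $\cL_t$ can be computed in polynomial time. All solutions $v$ have the same label, so \eqref{eq:heavy} shows that $\Phi_u(t)\in\cL_t$.

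\emph{The lists are short.} Fix a guess $a$, write $m:=m_\mu$ and $N:=N_\mu$, and fix the indices $i_1,\dots,i_m$ of $w$. Let $x$ be uniform in $\F$. For a unit vector $y$, the quantity $\langle y,w\rangle^{2p}$ has degree $2p$ in each $\sigma^s$. Its mean is thus the same as for fully independent signs. Since $\mathbb{E}\langle y,w\rangle^2=1/N$, (F3) gives
\[
\mathbb{E}\langle y,w\rangle^{2p}\le(2p)^{pm}N^{-p}.
\]
The matrix $\Gamma(a)$ is a convex combination of matrices $yy^\top$. By Jensen's inequality, the same bound holds for $\mathbb{E}(w^\top\Gamma(a)w)^p$. By Markov's inequality and a union bound over the $N$ basis vectors, the fraction of $x$ that satisfy \eqref{eq:list} for this guess is at most
\[
(2r)^p(2p)^{pm}N^{1-p\vartheta}.
\]
Choose $p$ with $p\vartheta\ge C_1+3$. Since $N\ge k$, a union bound over the guesses gives $|\cL_t|\le|\F|/(4k)$ for large $k$.

By (F2), a list of polynomials that contains $\Phi_u$ can now be computed in polynomial time. The solution $u$ is found by checking each candidate.

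A randomized algorithm is first repeated polynomially often, and its lists are merged. Its failure probability is then at most $2^{-n_1}\le2^{-k}$, so with high probability all $|\F|$ calls succeed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
For tensor guesses, the problem is symmetric under the exchange of modes $1$ and $3$. If one of the ranks is odd, we may therefore assume that it is $r_1$.

Take an instance of \textsc{QP}, or of \textsc{Iter} if $r_1$ is odd. Let $j$ bound its size and the length of its solutions, and let $\chi$ be the encoder of (F1). Apply Proposition~\ref{prop:embed} with $m_1=m_3=1$. Then $n_2\le j^{C_2}$, where $C_2\ge1$ depends only on the ranks. Put $\gamma:=1/(4C_2)$ and $\theta:=(2r)^{-1/2}j^{-1/4}$.

Let the tensor $a$ be a $\gamma$-guess. By \eqref{eq:heavy}, there are a solution $v$, an index $i$, and a nonzero piece $a_l$ such that
\[
|\langle a_l\circ h_i,\chi(v)\rangle|\ge\theta\sqrt{k}\,\lVert a_l\rVert.
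\]
Thus a multiple $b$ of $a_l\circ h_i$ satisfies $\lVert b\rVert^2=k$ and $\langle b,\chi(v)\rangle\ge\theta k$. Clipping the entries of $b$ to $[-T,T]$, where $T:=2/\theta$, lowers this inner product by at most $\lVert b\rVert^2/T=\theta k/2$. The clipped vector equals $\frac12\int_{-T}^T\sign(b-t\mathbf{1})\,\mathrm{d}t$. Hence, for some $t$ that is not an entry of $b$,
\[
\langle\sign(b-t\mathbf{1}),\chi(v)\rangle\ge\theta^2k/4.
\]
This sign vector agrees with $\chi(v)$ in a fraction at least $\frac12+\theta^2/8\ge\frac12+\frac1j$ of the positions.

For each guess, each piece, and each $i$, there are at most $2(k+1)$ such sign vectors. Applying the decoder of (F1) to all of them and checking the candidates gives a solution in polynomial time.
\end{proof}

\section{Conclusion}
For every fixed TT-rank, Proposition~\ref{prop:trivial} and Theorem~\ref{thm:sharp} identify $1/2$ as the threshold exponent for correlating with a stationary point of the LRTAP, provided that some problem in CLS is intractable on its uniquely solvable instances. For rank $(1,1)$, this applies to all three vectors of every singular triple. Theorem~\ref{thm:pls} gives an inverse polynomial bound under the sole assumption that CLS, or PLS if a rank is odd, is intractable.

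These are worst-case statements about tensors with unequal dimensions and entries of polynomial bit length. They do not conflict with the good behavior on random data observed in \cite{source}. It is left open whether the exponent $1/2$ can be reached without the uniqueness assumption, and what the threshold is for tensors with small integer entries or, in the case of tensor guesses, for $n_1=n_2=n_3$.

\end{document}
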